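# Loss-Parameterized Fisher Width Beyond the Gaussian Population Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ky (2026b) proved that, under population gradient flow for logistic regression with isotropic Gaussian covariates and a noiseless teacher, the Fisher width of the Euclidean ball is asymptotic to $(\sqrt6/\pi)\,\mathbb E[\chi_{d-1}]\sqrt L$. We extend this law to non-Gaussian and anisotropic covariates, finite training samples, corrupted labels, gradient descent, and all compact probes. We also locate the loss level at which it ends.

For covariates that are regular near the decision boundary, the training loss and the Fisher matrix of the same $n$ observations satisfy
$$
\widehat w_F(T;\theta_t)\approx\frac{\sqrt6}{\pi}\,w\big(\Sigma_\partial^{1/2}T\big)\sqrt{\widehat L(\theta_t)}
$$
uniformly in $t$ and $T$, with an explicit error, as long as $\max\{d/n,\zeta\}\ll\widehat L(\theta_t)\ll1$. Here $\Sigma_\partial$ is the second moment of the covariates on the boundary and $\zeta$ measures label corruption. Both thresholds have the correct order. Below loss $d/n$, high-dimensional Gaussian trajectories move to a second branch, on which $\sqrt6/\pi$ is replaced by $1$ for the ball. At the population level we identify the limit for every margin exponent, allowing heavy tails.

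## 1 Introduction

### 1.1 The Late-Loss Fisher-Width Law

Let $G(\theta)$ be the Fisher matrix of a parametric model. For a nonempty compact probe $T\subset\mathbb R^d$, Ky (2026a) defined the Fisher width
$$
w_F(T;\theta)=w\big(G(\theta)^{1/2}T\big),\qquad w(T)=\mathbb E_{g\sim N(0,I_d)}\sup_{x\in T}\langle g,x\rangle .
$$
Ky (2026b) asked when this quantity becomes a function of the loss during training. The main result of that paper concerns logistic regression with $X\sim N(0,I_d)$ and $Y=\operatorname{sign}\langle u,X\rangle$. Along population gradient flow,
$$
\frac{w_F(B_2^d;\theta_t)}{\sqrt{L(\theta_t)}}\longrightarrow\frac{\sqrt6}{\pi}\,\mathbb E[\chi_{d-1}].\tag{1.1}
$$
The proof uses rotational symmetry and Stein's identity to reduce the flow to two scalar equations. Anisotropic covariates, label noise, misspecification, and a trajectory-uniform finite-sample theorem are left there as open problems. We address all four for the law (1.1).

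### 1.2 Boundary Geometry and Two Fisher-Width Branches

At low loss, the loss and the Fisher matrix are both carried by a thin layer around the teacher's hyperplane. The relevant geometry is therefore
$$
\Sigma_\partial=\mathbb E\big[XX^\top\mid\langle u,X\rangle=0\big].
$$
Train on $n$ observations with arbitrary labels. Let $\zeta^2$ be $1/n$ times the total distance to the hyperplane of the observations whose labels disagree with the teacher. Our main result, Theorem 4.4, states that with probability $1-\delta$,
$$
\left\|\frac{\widehat G(\theta_t)}{\widehat L_t}-\frac6{\pi^2}\Sigma_\partial\right\|_{\rm op}
\le C\left(\widehat L_t+\frac{\zeta}{\widehat L_t}+\sqrt{\frac{d+\log\big((1+n\widehat L_t)/\delta\big)}{n\widehat L_t}}\right)\tag{1.2}
$$
at every time at which the right side is small. Here $\widehat L_t=\widehat L(\theta_t)$, and $C$ does not depend on $d$ or $n$.

The threshold $d/n$ marks a real change of behaviour. For isotropic Gaussian covariates and clean labels, as $d\to\infty$ and $n/d\to\infty$,
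$$
\frac{\widehat w_F(B_2^d;\theta_t)}{\sqrt{d\,\widehat L_t}}\longrightarrow
\begin{cases}\sqrt6/\pi,& d/n\ll\widehat L_t\ll1,\\[1mm] 1,&(d/n)^{3/2}\le\widehat L_t\ll d/n.\end{cases}\tag{1.3}
$$
If $n\gg d^2\log d$, the second line holds for all $\widehat L_t\ll d/n$.

### 1.3 Contributions and Scope

1. **Selection without symmetry.** Proposition 2.1 derives dynamical selection from convexity and three local estimates. It applies to population and empirical losses alike.

2. **The general population law.** Theorem 3.1 gives the limit of $G/L$, and hence of $w_F(T;\cdot)/\sqrt L$ for every probe, from any initialization. It contains (1.1) as a special case.

3. **A trajectory-uniform finite-sample law.** Theorem 4.4 uses no held-out data. The labels, the initialization, the time, and the probe may all depend on the sample.

4. **Sharpness.** Section 4.4 shows that the law can fail at loss of order $\zeta$. Theorem 5.1 establishes the second branch in (1.3).

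All results concern linear predictors and full-batch methods. We do not extend the exact level-set envelope or the stretched-exponential alignment rate of Ky (2026b), whose proofs depend on isotropy.

### 1.4 Related Work

**Fisher width.** Ky (2026b) is the closest work. Besides (1.1), it proves the $t^{1/3}$ growth of the aligned coordinate. Its finite-sample result controls the Fisher trace at finitely many checkpoints on an independent Gaussian sample.

**Boundary layers and one-third scaling.** The exponent $1/3$ and the boundary-layer mechanism are known. Liu, Liu, Pehlevan and Gore (2026) derive the exponent for a student assumed to be aligned with the teacher. Kühn, Thelge and Rosenow (2026) obtain a boundary-layer expansion for online softmax learning with isotropic Gaussian inputs in the thermodynamic limit. Their loss expansion is the isotropic counterpart of our potential $\Phi$ in Section 3. Lee, Basil, Liu and Gore (2026) use the same localization, under assumptions on the margin density, to compare optimizers. Lin and Zhang (2021) prove directional convergence for spherically symmetric covariates.

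**Finite-sample logistic regression.** Kuchelmeister and van de Geer (2023) and Chardon, Lerasle and Mourtada (2024) identify $n\gtrsim\|\theta\|d$, up to logarithms in some cases, as the sample size needed by the maximum likelihood estimator. The latter use convex localization and constant-factor lower bounds on empirical Hessians. We use the same scale and a similar localization, but need two-sided estimates with vanishing relative error. Chen and Mazumdar (2026) analyse gradient descent for an isotropic Gaussian design and a logistic teacher $\theta^*$ when $n\gtrsim\|\theta^*\|^6d\log n$.

**Implicit bias.** Soudry et al. (2018) describe the limit $t\to\infty$ on a fixed separable sample. There the transverse component converges to the minimizer of a potential built from the support vectors (Wu, Braverman and Lee, 2023), and Theorem 3.1 is a zero-margin analogue. Section 5 borrows the monotonicity of the smoothed-margin gradient from Ji and Telgarsky (2021). It also adapts the leave-one-out idea used, for example, by Sur and Candès (2019).

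**Position of the present work.** To our knowledge, the law (1.1) has not been proved for any non-isotropic design or any empirical trajectory, and the transition (1.3) has not been identified before.

## 2 Dynamical Selection Without Symmetry

### 2.1 Setup and Notation

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix a unit teacher $u$, put $\Pi=I-uu^\top$, and decompose
$$
\theta=\alpha u+\beta,\qquad V:=Y^\star X=Zu+W,\qquad \beta,W\in u^\perp,
$$
where $Y^\star=\operatorname{sign}\langle u,X\rangle$ and $Z=|\langle u,X\rangle|$. We write $f(\alpha,\beta)$ for $f(\alpha u+\beta)$. Set
$$
\ell(z)=\log(1+e^{-z}),\qquad q=-\ell',\qquad v=\ell''=q(1-q).
$$
We will use
$$
\int_0^\infty\ell(s)\,ds=\int_0^\infty s\,q(s)\,ds=\frac{\pi^2}{12},\qquad\int_0^\infty v(s)\,ds=\frac12 .
$$

The loss and the model Fisher matrix are
$$
L(\theta)=\mathbb E\,\ell(Y\langle\theta,X\rangle),\qquad G(\theta)=\mathbb E\big[v(\langle\theta,V\rangle)VV^\top\big].
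$$
Since $v$ is even, $G=\nabla^2L$ whatever the labels $Y$ are. Replacing $\mathbb E$ by the sample average $\widehat{\mathbb E}$ defines $\widehat L$, $\widehat G$ and $\widehat w_F$.

A *trajectory* of $L$ is either its gradient flow or the gradient descent sequence
$$
\theta_{t+\eta}=\theta_t-\eta\nabla L(\theta_t),\qquad t\in\{0,\eta,2\eta,\dots\},
$$
with $0<\eta\le1$ and $\eta\|\mathbb EXX^\top\|\le2$. Trajectories of $\widehat L$ are defined in the same way with $\widehat{\mathbb E}$.

For a convex $C^2$ function $f$ with $\eta\nabla^2f\preceq I$, gradient descent satisfies the standard inequalities
$$
f(\theta_{t+\eta})\le f(\theta_t)-\tfrac\eta2|\nabla f(\theta_t)|^2,\tag{2.1}
$$
$$
|\theta_{t+\eta}-z|^2\le|\theta_t-z|^2-2\eta\big(f(\theta_{t+\eta})-f(z)\big)\qquad(z\in\mathbb R^d).\tag{2.2}
$$
Gradient flow satisfies their differential forms.

### 2.2 A Deterministic Selection Principle

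**Proposition 2.1 (Selection at one scale).** *For $\gamma>0$ and $\Lambda\ge1$ there are constants $A,C_0\ge1$, depending only on $\gamma$ and $\Lambda$, with the following property.*

*Let $f\ge0$ be convex and $C^2$ with bounded Hessian. Let $\theta_t$ be its gradient flow, or gradient descent with $\eta\le1$ and $\eta\nabla^2f\preceq I$. Fix $\beta_\star\in u^\perp$, $0\le\epsilon\le1/C_0$, and a time $t=r^{2+\gamma}$ with $r\ge\max\{C_0,|\theta_0-\beta_\star|\}$. Suppose that for all $\alpha\in[r/A,Ar]$:*

- *(S1) $\Lambda^{-1}\le\alpha^\gamma f(\alpha,\beta_\star)\le\Lambda$;*
- *(S2) $\alpha^\gamma|\nabla_\beta f(\alpha,\beta_\star)|\le\epsilon$;*
- *(S3) $\alpha^\gamma\nabla_\beta^2f(\alpha,\beta)\succeq\Lambda^{-1}\Pi$ whenever $|\beta-\beta_\star|\le\Lambda^{-1}$.*

*Then*
$$
r/A\le\alpha_t\le Ar,\qquad C_0^{-1}\le r^\gamma f(\theta_t)\le C_0,\qquad|\beta_t-\beta_\star|\le C_0(\epsilon+1/r).
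$$

*Proof.* Translate so that $\beta_\star=0$, and take $A=\max\{4\Lambda,(13\Lambda^3)^{1/\gamma}\}$. We may assume $\epsilon\le1/(2\Lambda^2)$. Integrate (S3) twice along $[0,\beta]$, using convexity beyond radius $\Lambda^{-1}$. At every $\alpha$ satisfying (S1)–(S3), and for every $\beta$, this gives
$$
\alpha^\gamma f(\alpha,\beta)\ge\frac1\Lambda-\epsilon|\beta|+\frac1\Lambda\int_0^{|\beta|}\min\{y,\Lambda^{-1}\}\,dy\ge\frac{1+|\beta|}{2\Lambda^2}.\tag{2.3}
$$

*Aligned coordinate.* Sum (2.2) with $z=ru$ and use that $f(\theta_s)$ is nonincreasing. For $s\le t$,
$$
|\theta_s-z|^2+2sf(\theta_s)\le|\theta_0-z|^2+2sf(z)\le(4+2\Lambda)r^2 .
$$
For $s\in[t/2,t]$ it follows that $|\theta_s|\le Ar$ and $f(\theta_s)\le6\Lambda r^{-\gamma}$. By convexity, $f\le6\Lambda r^{-\gamma}$ on the segment $[\theta_s,z]$. By (2.3), $f>6\Lambda r^{-\gamma}$ on the hyperplane $\alpha=r/A$. The segment therefore misses this hyperplane, and $\alpha_s\in[r/A,Ar]$. The lower bound on $f(\theta_t)$ now follows from (2.3).

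*Transverse coordinate.* Write
$$
\nabla_\beta f(\alpha,\beta)=\nabla_\beta f(\alpha,0)+H\beta,\qquad H=\int_0^1\nabla^2_\beta f(\alpha,\tau\beta)\,d\tau .
$$
Then $\eta H\preceq I$, and (S3) gives $H\succeq\alpha^{-\gamma}\Lambda^{-1}\min\{1,(\Lambda|\beta|)^{-1}\}\Pi$. With $a=A^{-\gamma}/\Lambda$, each step in $[t/2,t]$ therefore satisfies
$$
|\beta_{s+\eta}|\le|\beta_s|-\eta r^{-\gamma}\big(a\min\{|\beta_s|,\Lambda^{-1}\}-A^\gamma\epsilon\big).
$$
The differential form holds for the flow when $\beta_s\neq0$.

Put $b=\max\{2A^\gamma\epsilon,7A/r\}/a$. For $C_0$ large, $b\le\Lambda^{-1}$. While $|\beta_s|\ge b$, it decreases at speed at least $abr^{-\gamma}/2$. Over a time $t/3$ the decrease would be at least $abr^2/6>Ar$, which is impossible. Hence $|\beta_s|<b$ at some time in $[t/2,t]$. From then until time $t$, it cannot exceed $b+A^\gamma\epsilon$. ∎

The hypotheses involve only the scale $\alpha\asymp r$, so the early part of the trajectory never has to be analysed.

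## 3 Population Theory for General Covariates

### 3.1 The Boundary Measure and the Limiting Law

In this section $Y=Y^\star$. We assume that there are $p,\gamma>0$, $m>2+\gamma$, and a probability measure $\nu$ on $u^\perp$ such that:

- **(P1)** As $h\downarrow0$, $\mathbb P(Z\le h)\sim ph^\gamma$, and the law of $W$ given $Z\le h$ converges weakly to $\nu$.
- **(P2)** $\sup_{h>0}\mathbb E[|X|^m\mid Z\le h]<\infty$.
- **(P3)** $\nu\{y:\langle x,y\rangle<0\}>0$ for every nonzero $x\in u^\perp$.

Thus $\gamma$ is the margin exponent. On $(0,\infty)\times u^\perp$ define $\mu=p\gamma s^{\gamma-1}ds\otimes\nu$, and let
$$
\Phi(\beta)=\int\ell(s+\langle\beta,y\rangle)\,d\mu(s,y),\qquad\beta\in u^\perp .
$$
We regard $\nabla^2\Phi$ as a $d\times d$ matrix that annihilates $u$.

**Theorem 3.1 (General population law).** *Under (P1)–(P3), $\Phi$ has a unique minimizer $\beta_\star$. Along every trajectory of $L$,*
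$$
\beta_t\to\beta_\star,\qquad\frac{\alpha_t^{2+\gamma}}t\to\gamma(2+\gamma)\Phi(\beta_\star),\qquad\frac{G(\theta_t)}{L(\theta_t)}\to H_\star:=\frac{\nabla^2\Phi(\beta_\star)}{\Phi(\beta_\star)} .
$$
*Consequently, for every nonempty compact $T$,*
$$
\frac{w_F(T;\theta_t)}{\sqrt{L(\theta_t)}}\longrightarrow w\big(H_\star^{1/2}T\big).
$$
*Moreover, $\beta_\star=0$ if and only if $\nu$ has mean zero. In that case*
$$
H_\star=\frac{\int_0^\infty v(s)s^{\gamma-1}ds}{\int_0^\infty\ell(s)s^{\gamma-1}ds}\int yy^\top d\nu(y).\tag{3.1}
$$

*Proof.* Let $\mu_\alpha$ be $\alpha^\gamma$ times the law of $(\alpha Z,W)$. By (P1), for every $R>0$ and bounded continuous $\phi$,
$$
\int_{s\le R}\phi(y)\,d\mu_\alpha\longrightarrow pR^\gamma\int\phi\,d\nu\qquad(\alpha\to\infty).
$$
So $\mu_\alpha\to\mu$ weakly on each strip $\{s\le R\}$. By (P1) and (P2),
$$
\int_{s\le R}(1+|y|)^m\,d\mu_\alpha\le CR^\gamma\qquad(\alpha,R>0),\tag{3.2}
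$$
and the same bound passes to $\mu$.

Fix $B>0$ and $k\in(\gamma,m-2)$. For $|\beta|\le B$, evaluate $\ell,q,v$ at $s+\langle\beta,y\rangle$. Treating the cases $s\ge2B|y|$ and $s<2B|y|$ separately gives
$$
\ell+(1+s+|y|)q+(1+s+|y|)^2v\le C_B(1+|y|)^{2+k}(1+s)^{-k}.
$$
By (3.2), the right side is uniformly integrable on each strip. Summing over dyadic strips, its integral over $\{s>R\}$ is $O(R^{\gamma-k})$, uniformly in $\alpha$. Hence $\Phi$ is finite and $C^2$, and locally uniformly in $\beta$,
$$
\alpha^\gamma L\to\Phi,\qquad\alpha^\gamma\nabla_\beta L\to\nabla\Phi,\qquad\alpha^\gamma G\to\nabla^2\Phi,\tag{3.3}
$$
$$
-\alpha^{1+\gamma}\partial_\alpha L\to\int s\,q(s+\langle\beta,y\rangle)\,d\mu=\gamma\Phi(\beta).\tag{3.4}
$$
The last equality is an integration by parts in $s$.

By (P3), $\nabla^2\Phi$ is positive definite on $u^\perp$, and $\Phi$ tends to infinity along every ray. So $\Phi$ has a unique minimizer $\beta_\star$.

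By (3.3), (S1) and (S3) hold with a fixed $\Lambda$ for all large $\alpha$, and (S2) holds with $\epsilon\to0$. Proposition 2.1 gives $\alpha_t\to\infty$ and $\beta_t\to\beta_\star$. Then (3.3) gives the limit of $G/L$. The width limit follows because $H\mapsto w(H^{1/2}T)$ is continuous on positive semidefinite matrices. By (3.4), the increase of $\alpha_t^{2+\gamma}$ per unit time tends to $\gamma(2+\gamma)\Phi(\beta_\star)$.

Finally, $\nabla\Phi(0)$ is a nonzero multiple of $\int y\,d\nu$, and evaluating at $\beta=0$ gives (3.1). ∎

### 3.2 Continuous Densities

**Corollary 3.2 (Universality of $6/\pi^2$).** *Let $X$ have a continuous density $f_X(x)\le C(1+|x|)^{-d-4}$ that does not vanish identically on $u^\perp$. Let $\Sigma_\partial$ be the second-moment matrix of the normalized restriction of $f_X$ to $u^\perp$. Along every trajectory, $\beta_t\to0$ and*
$$
\frac{w_F(T;\theta_t)}{\sqrt{L(\theta_t)}}\longrightarrow\frac{\sqrt6}{\pi}\,w\big(\Sigma_\partial^{1/2}T\big).
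$$

*Proof.* For bounded continuous $\phi$, dominated convergence gives
$$
h^{-1}\mathbb E[\phi(W)\mathbf 1\{Z\le h\}]\to\int_{u^\perp}\big(\phi(y)+\phi(-y)\big)f_X(y)\,dy .
$$
So (P1) holds with $\gamma=1$ and a symmetric, absolutely continuous $\nu$, which also gives (P3). The decay bound gives (P2) with $m=7/2$. Apply (3.1). ∎

For $X\sim N(0,I_d)$ we have $\Sigma_\partial=\Pi$, and $T=B_2^d$ recovers (1.1). For $X\sim N(0,\Sigma)$ with $\Sigma\succ0$,
$$
\Sigma_\partial=\Sigma-\frac{\Sigma uu^\top\Sigma}{u^\top\Sigma u}.
$$
The scalar constant does depend on the margin exponent. For $\gamma=3$, the ratio in (3.1) is $60/(7\pi^2)$.

## 4 Trajectory-Uniform Finite-Sample Theory

### 4.1 Regular Boundary Layers and Arbitrary Labels

We now use a quantitative form of the case $\gamma=1$. Assume that there are $K\ge1$, $p\in[K^{-1},K]$, and a matrix $K^{-1}\Pi\preceq\Sigma_\partial\preceq K\Pi$ with the following properties. With $\Sigma_+=uu^\top+\Sigma_\partial$, for all $h>0$ and all unit $x\in u^\perp$:

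- **(R1)** $\big\|\mathbb E[(u+W)(u+W)^\top\mathbf 1\{Z\le h\}]-ph\Sigma_+\big\|\le Kh^2$.
- **(R2)** $\mathbb E[\exp(\langle x,W\rangle^2/K)\mathbf 1\{Z\le h\}]\le Kh$.

To check these conditions, let $\phi$ be the density of $\langle u,X\rangle$, and let $\mathbb E_z$ denote expectation given $\langle u,X\rangle=z$. Condition (R1) holds with $p=2\phi(0)$ if $\phi(z)$, $\phi(z)\mathbb E_z[\Pi X]$ and $\phi(z)\mathbb E_z[\Pi XX^\top\Pi]$ are Lipschitz in $z$. The first moments from the two sides of the hyperplane cancel to leading order. Condition (R2) holds if $2\phi(z)\mathbb E_z\exp(\langle x,X\rangle^2/K)\le K$.

In particular, both hold with a dimension-free $K$ for Gaussians whose mean, covariance, and inverse covariance are bounded in norm. They pass to arbitrary mixtures of such Gaussians.

Let $X_1,\dots,X_n$ be independent copies of $X$. The labels $Y_i\in\{\pm1\}$ are arbitrary, and their corruption level $\zeta\ge0$ is defined by
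$$
\zeta^2=\frac1n\sum_{i:\,Y_i\ne Y_i^\star}Z_i .
$$
Fix $\delta\in(0,1)$ and put
$$
D(N)=d+\log\frac{1+N}\delta,\qquad\varepsilon_0(\lambda)=\lambda+\sqrt{\frac{D(n\lambda)}{n\lambda}},\qquad\varepsilon(\lambda)=\varepsilon_0(\lambda)+\frac\zeta\lambda .
$$
The function $D(N)$ increases and $D(N)/N$ decreases. Hence $\varepsilon(\lambda)-\lambda$ decreases, and
$$
\varepsilon(\lambda')\le a\,\varepsilon(\lambda)\qquad\text{for }a\ge1,\ \lambda'\in[\lambda/a,a\lambda].\tag{4.1}
$$
The same holds for $\varepsilon_0$. In this section all constants, including those in $O(\cdot)$, depend only on $K$.

### 4.2 Uniform Estimates Near the Teacher Ray

The next two lemmas contain all the probability needed for the main theorem. They are proved in Appendix A.

**Lemma 4.1 (Estimates on the ray).** *With probability at least $1-\delta/2$, for all $\alpha>0$ with $\varepsilon_0(1/\alpha)\le1$ and each $\varphi\in\{\ell,\ q,\ v,\ sq(s),\ s^2v(s)\}$,*
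$$
\Big\|\alpha\,\widehat{\mathbb E}\big[\varphi(\alpha Z)(u+W)(u+W)^\top\big]-p\Sigma_+\int_0^\infty\varphi\Big\|\le C\varepsilon_0(1/\alpha).
$$

**Lemma 4.2 (Transverse perturbation).** *With probability at least $1-\delta/2$, for all $\alpha>0$ with $\varepsilon_0(1/\alpha)\le1$, all $\beta,x\in u^\perp$ of norm at most one, and $\varphi\in\{q,v\}$,*
$$
\alpha\,\widehat{\mathbb E}\Big[\big|\varphi(\alpha Z+\langle\beta,W\rangle)-\varphi(\alpha Z)\big|\big(1+\alpha^2Z^2+\langle x,W\rangle^2\big)\Big]\le C\big(|\beta|+\varepsilon_0(1/\alpha)\big).
$$

Let $\mathcal E$ be the intersection of these two events. It depends only on the covariates.

**Proposition 4.3 (Empirical boundary-layer expansion).** *On $\mathcal E$, for every labeling, every $\alpha>0$ with $\epsilon:=\varepsilon(1/\alpha)\le1$, and every $|\beta|\le1$,*
$$
\alpha\widehat L=\frac{p\pi^2}{12}+O(\epsilon+|\beta|),\qquad-\alpha^2\partial_\alpha\widehat L=\frac{p\pi^2}{12}+O(\epsilon+|\beta|),\tag{4.2}
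$$
$$
\alpha\,\Pi\widehat G\Pi=\frac p2\Sigma_\partial+O(\epsilon+|\beta|),\qquad\alpha^3u^\top\widehat Gu=O(1),\tag{4.3}
$$
*where the left sides are evaluated at $(\alpha,\beta)$ and matrix errors are in operator norm. In addition,*
$$
\alpha|\nabla_\beta\widehat L(\alpha,0)|=O(\epsilon).\tag{4.4}
$$

*Proof.* First consider the clean loss $\widehat L^\star(\theta)=\widehat{\mathbb E}\,\ell(\langle\theta,V\rangle)$, with $\varepsilon_0$ in place of $\varepsilon$. At $\beta=0$, each claim is a block of the matrix estimate in Lemma 4.1. For (4.4) we use $\Pi\Sigma_+u=0$. Lemma 4.2 extends (4.3) and the second part of (4.2) to $|\beta|\le1$. The first part of (4.2) then follows from (4.3), (4.4), and Taylor's formula in $\beta$.

Changing labels leaves $\widehat G$ unchanged. Since $\ell(-z)=\ell(z)+z$, it changes the loss by a linear function:
$$
\widehat L(\theta)=\widehat L^\star(\theta)+\langle\xi,\theta\rangle,\qquad\xi=\frac1n\sum_{i:\,Y_i\ne Y_i^\star}V_i .\tag{4.5}
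$$
The aligned part satisfies $\alpha^2\langle\xi,u\rangle=\alpha^2\zeta^2\le\epsilon^2$.

The transverse part is controlled by nonnegativity of the loss. Put $a=\alpha/\epsilon$. By (4.1), $\varepsilon_0(1/a)\le1$, so the clean estimate applies at $a$. For every unit $x\in u^\perp$,
$$
0\le\widehat L(a,-x)\le C/a+a\zeta^2-\langle\xi,x\rangle .
$$
Thus $\alpha|\Pi\xi|\le C\epsilon+\alpha^2\zeta^2/\epsilon\le C'\epsilon$. So the linear term in (4.5) contributes $O(\epsilon)$ to each estimate. ∎

### 4.3 The Finite-Sample Fisher-Width Law

**Theorem 4.4 (Trajectory-uniform law).** *Assume (R1) and (R2). There are $c,C>0$, depending only on $K$, such that the following holds with probability at least $1-\delta$.*

*For every labeling, every trajectory of $\widehat L$ with $|\theta_0|\le K$, and every time $t$ at which $\varepsilon_t:=\varepsilon(\widehat L(\theta_t))\le c$,*
$$
\left\|\frac{\widehat G(\theta_t)}{\widehat L(\theta_t)}-\frac6{\pi^2}\Sigma_\partial\right\|\le C\varepsilon_t,\tag{4.6}
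$$
*and, for every nonempty compact $T\subset\mathbb R^d$,*
$$
\left|\frac{\widehat w_F(T;\theta_t)}{\sqrt{\widehat L(\theta_t)}}-\frac{\sqrt6}\pi\,w\big(\Sigma_\partial^{1/2}T\big)\right|\le C\varepsilon_t\,w(T).\tag{4.7}
$$
*At the same times,*
$$
|\beta_t|+\left|\alpha_t\widehat L(\theta_t)-\frac{p\pi^2}{12}\right|+\left|\frac{\alpha_t^3}t-\frac{p\pi^2}4\right|\le C\varepsilon_t .\tag{4.8}
$$
*Finally, $\varepsilon_t\le C\varepsilon(t^{-1/3})$ at every time $t>0$ with $\varepsilon(t^{-1/3})\le c$.*

*Proof.* Work on $\mathcal E$.

*Selection.* Take $\gamma=1$ and $\beta_\star=0$. By Proposition 4.3, there is $\Lambda=\Lambda(K)$ such that (S1) and (S3) hold whenever $\varepsilon(1/\alpha)\le1/\Lambda$. At such $\alpha$, the left side of (S2) is at most $C\varepsilon(1/\alpha)$.

Call $r$ *admissible* if $\varepsilon(1/r)\le c_1$, which forces $r\ge1/c_1$. By (4.1), for $c_1$ small enough, Proposition 2.1 applies at every time $t=r^3$ with $r$ admissible. It gives
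$$
r/A\le\alpha_t\le Ar,\qquad C_0^{-1}\le r\widehat L(\theta_t)\le C_0,\qquad|\beta_t|\le C\varepsilon(1/r)\le1 .\tag{4.9}
$$
Together with (4.1), this proves the last assertion of the theorem.

*From loss to time.* Let $\lambda=\widehat L(\theta_t)$ satisfy $\varepsilon(\lambda)\le c$. Choose trajectory times $t_\pm=r_\pm^3$ with
$$
\lambda r_-\in\Big[\frac1{4C_0},\frac1{2C_0}\Big],\qquad\lambda r_+\in[2C_0,4C_0].
$$
They exist because $\eta\le1$ and $\lambda\le c$. For $c$ small, every $r\in[r_-,r_+]$ is admissible by (4.1). Then (4.9) gives $\widehat L(\theta_{t_-})>\lambda>\widehat L(\theta_{t_+})$.

The loss is nonincreasing, so $t_-<t<t_+$ and (4.9) holds at time $t$. Hence
$$
\alpha_t\asymp t^{1/3}\asymp1/\lambda,\qquad|\beta_t|+\varepsilon(1/\alpha_t)\le C\varepsilon_t .
$$

*Fisher matrix and width.* Put $H=\widehat G(\theta_t)/\widehat L(\theta_t)$. Proposition 4.3 bounds the second term of (4.8) and gives
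$$
\Big\|\Pi H\Pi-\frac6{\pi^2}\Sigma_\partial\Big\|\le C\varepsilon_t,\qquad u^\top Hu\le C\alpha_t^{-2}\le C'\varepsilon_t^2 .\tag{4.10}
$$
Since $H\succeq0$, Cauchy–Schwarz gives $|\Pi Hu|\le C\varepsilon_t$. This proves (4.6).

Let $h_T(y)=\sup_{x\in T}\langle y,x\rangle$. By Jensen's inequality, the mean of $h_T$ under a centered Gaussian law is monotone in the covariance. Take $\Gamma\sim N(0,H)$. Subadditivity of $h_T$, symmetry of $\Gamma$, and (4.10) give
$$
|\mathbb Eh_T(\Gamma)-\mathbb Eh_T(\Pi\Gamma)|\le\mathbb Eh_T(\langle\Gamma,u\rangle u)\le C\varepsilon_tw(T).
$$
Because $\Sigma_\partial\succeq K^{-1}\Pi$, the covariance of $\Pi\Gamma$ lies between $(1\pm C\varepsilon_t)\frac6{\pi^2}\Sigma_\partial$. Also $w(\Sigma_\partial^{1/2}T)\le\sqrt K\,w(T)$. Monotonicity now gives (4.7).

*Growth rate.* Let $t_0$ be the first trajectory time that is at least $(2/c_1)^3$. For $c$ small we have $t_0\le t$, and every $s\in[t_0,t]$ satisfies
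$$
\varepsilon(s^{-1/3})\le s^{-1/3}+\varepsilon(t^{-1/3})\le s^{-1/3}+C\varepsilon_t\le c_1 .
$$
By (4.9) and (4.2), $\alpha_s^3$ increases at the rate $p\pi^2/4+O(s^{-1/3}+\varepsilon_t)$ per unit time. For gradient descent, the higher-order terms of a step add $O(\alpha_s^{-3})$ to this rate and are absorbed. Since $\alpha_{t_0}=O(1)$,
$$
\alpha_t^3=\frac{p\pi^2}4t+O(t^{2/3}+t\varepsilon_t).
$$
As $t^{-1/3}\le C\varepsilon_t$, this completes (4.8). ∎

For fixed $\delta$, the error tends to zero throughout the window
$$
1\ll t\ll\min\{(n/d)^3,\zeta^{-3}\}.
$$
Since (4.7) is simultaneous in $T$, it covers probes chosen from the data, such as the unit ball of a leading eigenspace of $\widehat G(\theta_t)$.

### 4.4 Sharpness of the Label-Noise Threshold

Take $X\sim N(0,I_d)$ and draw the labels from the logistic model with parameter $Ru$. Fix $d$ and $R$, and let $n\to\infty$. Trajectories converge to the maximum likelihood estimator, which converges to $Ru$. Also $\zeta^2\to\mathbb E[Zq(RZ)]$.

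Now let $R\to\infty$. By (3.3), (3.4), and the population form of (4.5),
$$
\zeta^2\sim\frac{p\pi^2}{12R^2},\qquad L(Ru)=\mathbb E\ell(RZ)+R\zeta^2\sim\frac{p\pi^2}{6R},\qquad R\,G(Ru)\to\frac p2\Pi .
$$
Hence $G/L\to(3/\pi^2)\Pi$, half the value in (4.6), at a loss of order $\zeta$. The condition $\widehat L\gg\zeta$ therefore cannot be removed.

## 5 A Second Branch Below Loss $d/n$

In this section $X\sim N(0,I_d)$, the labels are clean, $\kappa=d/n$, and all constants are absolute.

### 5.1 Statement and Sample Estimates

**Theorem 5.1 (Second branch).** *There are $c,C>0$ such that the following holds with probability at least $1-C/d$. For every trajectory of $\widehat L$ with $|\theta_0|\le1$, and every time at which*
$$
\rho:=\frac{\max\{n\widehat L(\theta_t),1\}}d
$$
*satisfies $\kappa\le\rho\le c$,*
$$
\left|\frac{\widehat w_F(B_2^d;\theta_t)^2}{d\,\widehat L(\theta_t)}-1\right|\le C\Delta,\qquad\Delta:=\rho^{1/6}+\frac\kappa\rho\log\frac1\rho .
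$$

If $\widehat L\ge\kappa^{3/2}$, then $\kappa\le\rho^2$. In every case, $(\kappa/\rho)\log(1/\rho)\le d^2\log d/n$. Theorems 4.4 and 5.1 therefore give (1.3) and the statement following it.

The hypothesis forces $\kappa\le c$ and $1/d\le c$, so we may assume that $d$ and $n/d$ are large. Order the sample so that $Z_1\le\dots\le Z_n$. The $W_i$ remain independent standard Gaussians in $u^\perp$, independent of the $Z_i$. Put
$$
\omega_i=(1+i/d)^{1/6},\qquad S_J(\theta)=\sum_{i\in J}\ell(\langle\theta,V_i\rangle),\qquad S(\theta)=n\widehat L(\theta).
$$
Let $\mathcal A=\{j/(\kappa d^2):j=1,\dots,d^3\}$. For $a\in\mathcal A$ and $B\in\{1,\dots,d\}$, let $\beta^{J,a,B}$ be the least-norm minimizer of $S_{J^c}(a,\cdot)$ on $\{|\beta|\le B\}$.

**Lemma 5.2 (Gaussian sample estimates).** *With probability at least $1-C/d$:*

- *(G1) $i\le\log d+9nZ_i$ and $Z_i\le n^{1/4}$ for all $i$.*
- *(G2) $\sqrt d\,|y|\le C\big(|\sum_iy_iW_i|+\sum_i|y_i|\omega_i\big)$ for all $y\in\mathbb R^n$.*
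- *(G3) $|\langle W_i,W_j\rangle/d-\mathbf 1\{i=j\}|\le Cd^{-1/3}\sqrt{\omega_i\omega_j}$ for all $i,j$.*
- *(G4) For all $a,B$ as above, and all $J$ of size $1\le k\le d$ with $\sum_{i\in J}i\le d^3/k$,*
$$
\sum_{i\in J}|\langle\beta^{J,a,B},W_i\rangle|\le CBk\sqrt{\log(ed/k)} .
$$

The proof is in Appendix A.3.

### 5.2 Proof of the Second-Branch Law

We show that almost all of the loss comes from observations with large margin, for which $v$ and $\ell$ nearly agree.

Work on the event of Lemma 5.2 and on $\mathcal E$ with $\delta=e^{-d}$. At the time in question, write
$$
m_i=\langle\theta_t,V_i\rangle,\quad q_i=q(m_i),\quad v_i=v(m_i),\quad S=S(\theta_t),\quad\nabla S=-\sum_iq_iV_i .
$$
Note that $v_i\le q_i\le\ell(m_i)$, $1/d\le\rho$, and $S/\rho=d\min\{S,1\}$.

Put $r_0=c_0/\kappa$. We choose $c_0$ small, and then $c$ smaller, so that every $r\in[r_0/2,2r_0]$ is admissible in the sense of Section 4.3. For $c_0$ small, (2.3), (4.2) and (4.9) also give
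$$
S(r_0,\beta)\ge d(1+|\beta|)\ \text{ for all }\beta,\qquad S(r_0/2,0)\le Cd,\tag{5.1}
$$
and $d\le S(\theta_s)\le Cd$ for $s\in[r_0^3,2r_0^3]$.

**Step 1: the gradient stays small.** Let $\psi(\theta)=\log(e^{S(\theta)}-1)$. Expanding the product $e^{S(\theta)}=\prod_i(1+e^{-\langle\theta,V_i\rangle})$ shows that $\psi$ is a log-sum-exp of linear forms, so it is convex. At every parameter, $v_i\le q_i=1-e^{-\ell(m_i)}\le1-e^{-S}$. Hence
$$
\nabla\psi=\frac{\nabla S}{1-e^{-S}},\qquad0\preceq\nabla^2\psi\preceq\frac{\nabla^2S}{1-e^{-S}}\preceq\sum_iV_iV_i^\top .
$$
A descent step for $\widehat L$ is a descent step for $\psi$ of size $\eta'\le\eta/n$. It multiplies $\nabla\psi$ by $I-\eta'\bar H$, where $\bar H$ is an averaged Hessian of $\psi$ and $0\preceq\eta'\bar H\preceq2I$. So $|\nabla\psi|$ is nonincreasing along the trajectory. For the flow this follows directly from convexity.

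By (2.1), some time $t_1\in[r_0^3,2r_0^3]$ has $|\nabla\widehat L(\theta_{t_1})|^2\le C\kappa^4$. Thus $|\nabla\psi(\theta_{t_1})|\le C\kappa d$. Since $S<d$, we have $t>t_1$, and so
$$
|\nabla S|\le C\kappa d\min\{S,1\}=C\kappa S/\rho .\tag{5.2}
$$

**Step 2: the weights are spread out.** By (G1) and (5.2),
$$
\sum_iq_i(1+i/d)\le2S+\frac9\kappa\sum_iq_iZ_i\le CS/\rho .\tag{5.3}
$$
Hölder's inequality gives $\sum_iq_i\omega_i\le CS\rho^{-1/6}$. Apply (G2) to $\mathbf q=(q_i)$, using (5.2) and $\kappa\le\rho$. This yields $|\mathbf q|\le CS\rho^{-1/6}/\sqrt d$, and therefore
$$
|\mathbf q|\le CS\rho^{1/3},\qquad|\mathbf q|^2\le CS\rho^{2/3}.\tag{5.4}
$$

**Step 3: location of the iterate.** Let $J=\{i:m_i\le0\}$. In this step and the next, suppose that $J\neq\emptyset$. Then $S\ge\log2$, so $S\ge\rho d\log2$. We claim that
$$
0<\alpha_t\le C\kappa^{-1}\log(1/\rho),\qquad|\beta_t|\le C\log(1/\rho).\tag{5.5}
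$$

We first bound the margin of the sample. Suppose a probability vector $y$ has $|\sum_iy_iV_i|\le c_2\kappa$. By (G1), $\sum_iy_i\,i/d\le10c_2$ once $d$ is large. So at least half of the mass of $y$ lies on indices $i\le20c_2d$, and $\sqrt d\,|y|\ge(80c_2)^{-1/2}$. The right side of (G2) is bounded by an absolute constant, which is a contradiction for small $c_2$.

The convex hull of the $V_i$ is thus at distance at least $c_2\kappa$ from the origin. Hence some unit vector $\bar u$ satisfies $\langle\bar u,V_i\rangle\ge c_2\kappa$ for all $i$. For $z=(u+\tau\bar u/c_2)/\kappa$ with $\tau>0$, (G1) gives
$$
S(z)\le e^{-\tau}\sum_ie^{-Z_i/\kappa}\le Cde^{-\tau}.
$$
Take $\tau=C\log(1/\rho)$, so that $S(z)\le S$. By (2.2), $|\theta_s-z|$ is nonincreasing for $s\le t$. Therefore $|\theta_t|\le C\kappa^{-1}\log(1/\rho)$.

The clean loss decreases in $\alpha$, and $S<d$. So (5.1) forces $\alpha_t>r_0$. The segment from $r_0u/2$ to $\theta_t$ meets the hyperplane $\alpha=r_0$ at a point whose transverse norm is at least $r_0|\beta_t|/(2\alpha_t)$. By convexity, the total loss there is at most $Cd$. Then (5.1) gives $|\beta_t|\le C\kappa\alpha_t$, which proves (5.5).

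**Step 4: misclassified observations carry little loss.** On $J$ we have $q_i\ge1/2$. With $k=|J|$, (5.4) and (5.3) give
$$
k\le Cd\rho^{5/3},\qquad\sum_{i\in J}i\le Cd^2\le d^3/k .
$$
By (5.5) and $\log(1/\rho)\le\log d$, we can choose $a\in\mathcal A$ and an integer $1\le B\le d$ with
$$
0\le a-\alpha_t\le\frac1{\kappa d^2},\qquad|\beta_t|\le B\le C\log(1/\rho).
$$
Put $\theta'=au+\beta^{J,a,B}$. Minimality and monotonicity in $\alpha$ give $S_{J^c}(\theta')\le S_{J^c}(a,\beta_t)\le S_{J^c}(\theta_t)$. By convexity of the total loss,
$$
S_J(\theta_t)\le S(\theta_t)-S(\theta')+S_J(\theta')\le|\nabla S|\Big(\frac1{\kappa d^2}+2B\Big)+S_J(\theta').
$$
By (5.2), the first term on the right is at most $CS(\rho+\frac\kappa\rho\log\frac1\rho)$. Since $\ell(aZ_i+x)\le\log2+|x|$, (G4) bounds the second by
$$
k\log2+CBk\sqrt{\log(ed/k)}\le Cd\rho^{5/3}\log^{3/2}(1/\rho)\le CS\rho^{1/6}.
$$
Hence $S_J(\theta_t)\le CS\Delta$. This also holds trivially when $J$ is empty.

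**Step 5: from weights to width.** For $m\ge0$ we have $\ell(m)=-\log(1-q(m))\le q(m)+q(m)^2$, while $v=q-q^2$. Steps 2 and 4 give
$$
0\le S-\sum_iv_i\le2|\mathbf q|^2+S_J(\theta_t)\le CS\Delta .
$$
Let $H=\sum_iv_iW_iW_i^\top=n\Pi\widehat G\Pi$. By Step 2, $d^{-1/3}\sum_iv_i\omega_i\le CS\rho^{1/6}$. Since $\|H\|_F^2=\sum_{i,j}v_iv_j\langle W_i,W_j\rangle^2$, (G3) and (5.4) yield
$$
\Big|\frac{\operatorname{Tr}H}d-\sum_iv_i\Big|\le CS\rho^{1/6},\qquad\frac{\|H\|_F}d\le|\mathbf q|+CS\rho^{1/6}\le C'S\rho^{1/6}.
$$
For the aligned entry, (G1), (5.2), and $1/n=\kappa/d\le\rho^2$ give
$$
n\,u^\top\widehat Gu=\sum_iv_iZ_i^2\le n^{1/4}|\nabla S|\le CdS\,n^{-3/4}/\rho\le CdS\rho^{1/2}.
$$
Thus $\operatorname{Tr}\widehat G=d\widehat L\,(1+O(\Delta))$ and $\|\widehat G\|\le Cd\widehat L\Delta$. Finally, the Gaussian Poincaré inequality gives
$$
0\le\operatorname{Tr}\widehat G-\widehat w_F(B_2^d;\theta_t)^2=\operatorname{Var}|\widehat G^{1/2}g|\le\|\widehat G\|.
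$$
This proves Theorem 5.1. ∎

## 6 Discussion and Conclusion

**What is proved.** The constant $6/\pi^2$ is the ratio $\int_0^\infty v\big/\int_0^\infty\ell$. It appears because convexity keeps the trajectory near the teacher ray, where the small margins are nearly uniformly distributed. The covariates enter the limit only through $\Sigma_\partial$.

On a finite sample, about $n\widehat L$ observations lie in the boundary layer. The law holds while they greatly outnumber the $d$ parameters and the loss stays above the corruption level. In the Gaussian model, once $n\widehat L\ll d$ and within the range of Theorem 5.1, the loss is carried by large margins and the constant becomes $1$. A single optimizer on a single dataset thus passes through two distinct Fisher-width branches.

**What remains open.** We have not determined the crossover curve at $\widehat L\asymp d/n$. Theorem 5.1 is restricted to isotropic Gaussian covariates, and it does not identify the constant at the smallest losses when $n\lesssim d^2\log d$. Stochastic and adaptive optimizers, and nonlinear networks, are not covered.

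## Appendix A. Technical Proofs

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If the $\xi_i$ are independent and $\sum_i\mathbb E|\xi_i|^k\le\frac{k!}2\sigma^2b^{k-2}$ for all integers $k\ge2$, then
$$
\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>\sigma\sqrt{2\tau}+b\tau\Big)\le2e^{-\tau}.
$$
We also use $\sum_{j\ge1}2\cdot9^de^{-5D(j)}\le\delta/2$.

### A.1 Proof of the Estimates on the Ray

*Proof of Lemma 4.1.* Let $\widehat M(h)=\widehat{\mathbb E}[(u+W)(u+W)^\top\mathbf 1\{Z\le h\}]$. For a unit $x\in\mathbb R^d$, (R2) shows that $\langle x,u+W\rangle^2\mathbf 1\{Z\le h\}$ has $k$th moment at most $k!\,C^kh$.

Apply Bernstein's inequality at $h=j/n$ with $\tau=5D(j)$. Take a union bound over $j\ge1$ and over a $1/4$-net of the sphere with at most $9^d$ points. Together with (R1), this shows that with probability at least $1-\delta/2$,
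$$
\|\widehat M(h)-ph\Sigma_+\|\le C\Big(h^2+\sqrt{\frac{hD(nh)}n}+\frac{D(nh)}n\Big)\tag{A.1}
$$
at every $h=j/n$. The matrix $\widehat M(h)$ is nondecreasing in $h$, $\widehat M(0)=0$ almost surely, and $D(N+1)\le2D(N)$. So (A.1) extends to all $h>0$ with a larger constant.

Each listed $\varphi$ vanishes at infinity and satisfies $|\varphi'(s)|\le Ce^{-s/2}$ for $s\ge0$. Therefore
$$
\alpha\,\widehat{\mathbb E}\big[\varphi(\alpha Z)(u+W)(u+W)^\top\big]=-\int_0^\infty\varphi'(s)\,\alpha\widehat M(s/\alpha)\,ds .
$$
Insert (A.1), and use $-\int_0^\infty s\varphi'=\int_0^\infty\varphi$ and $D(sN)\le(1+s)D(N)$ with $N=n/\alpha$. The error is at most
$$
C\Big(\frac1\alpha+\sqrt{\frac{D(N)}N}+\frac{D(N)}N\Big)\le2C\varepsilon_0(1/\alpha).\qquad∎
$$

### A.2 Proof of the Transverse Perturbation Bound

*Proof of Lemma 4.2.* We dominate the integrand by a convex function of one direction. A net of constant mesh then suffices, and no logarithmic factor multiplies $d$.

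**A pointwise bound.** Write $\beta=by$ with $y\in u^\perp$, $|y|=1$ and $0\le b\le1$. Put
$$
s=\alpha Z,\qquad z=\langle\beta,W\rangle,\qquad a_x=1+\langle x,W\rangle^2,\qquad a=\max\{a_x,a_y\}.
$$
We claim that
$$
|\varphi(s+z)-\varphi(s)|\,(s^2+a_x)\le Ca\min\Big\{1,\frac{ba}{(1+s)^2}\Big\}.\tag{A.2}
$$
Both choices of $\varphi$ satisfy $0\le\varphi\le1$ and $\varphi(r),|\varphi'(r)|\le e^{-r}$ on $\mathbb R$.

If $|z|\le(1+s)/2$, the difference is at most $Ce^{-s/2}\min\{1,|z|\}$. Then (A.2) follows from $|z|\le ba$ and $s^2+a_x\le a(1+s)^2$.

If $|z|>(1+s)/2$, then $(1+s)^2<4b^2a\le4ba$. The left side of (A.2) is at most $5a$, and the minimum on the right is at least $1/4$.

**A convex majorant.** For an integer $j\ge1$ and $x\in u^\perp$, set
$$
b_j=\frac{D(j)}j,\qquad\lambda_j=\frac{b_j}{(1+nZ/j)^2},\qquad Q_j(x)=n\,\widehat{\mathbb E}\,\frac{\lambda_ja_x^2}{1+\lambda_ja_x}.
$$
The map $a\mapsto\lambda a^2/(1+\lambda a)$ is convex and increasing on $[0,\infty)$, so $Q_j$ is convex. Doubling a $1/2$-net of the unit sphere of $u^\perp$ gives at most $5^d$ points of norm $2$ whose convex hull contains the unit ball.

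Fix one such point $x$, and let $\xi=\lambda_ja_x^2/(1+\lambda_ja_x)$. Since $\xi\le\min\{a_x,\lambda_ja_x^2\}$,
$$
\mathbb Ee^{\xi/8K}-1\le\mathbb E\big[\lambda_ja_x^2e^{a_x/8K}\big]\le C\,\mathbb E\big[\lambda_je^{\langle x/2,W\rangle^2/K}\big].
$$
By (R2), the last expectation equals
$$
b_j\int_0^\infty\frac2{(1+s)^3}\,\mathbb E\big[e^{\langle x/2,W\rangle^2/K}\mathbf 1\{Z\le sj/n\}\big]\,ds\le\frac{KD(j)}n .
$$
Hence $\mathbb Ee^{Q_j(x)/8K}\le e^{CD(j)}$. By Markov's inequality, a union bound, and convexity, with probability at least $1-\delta/2$,
$$
\sup_{|x|\le1}Q_j(x)\le CD(j)\qquad\text{for all }j\ge1 .
$$

**Conclusion.** Let $N=n/\alpha$. The hypothesis gives $N\ge D(N)\ge1$. Take $j=\lceil N\rceil\le2N$. Since $\alpha\ge n/j$, the right side of (A.2) is at most
$$
C\Big(1+\frac b{b_j}\Big)\frac{\lambda_ja^2}{1+\lambda_ja}.
$$
The quantity in the lemma is therefore at most
$$
\frac CN\Big(1+\frac b{b_j}\Big)\big(Q_j(x)+Q_j(y)\big)\le C'\,\frac{D(j)+bj}N\le C''\Big(\frac{D(N)}N+b\Big).
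$$
Since $D(N)/N\le\varepsilon_0(1/\alpha)$, the lemma follows. ∎

### A.3 Proof of the Gaussian Sample Estimates

*Proof of Lemma 5.2.*

**(G1).** The density of $Z$ is at most $1$, so
$$
\mathbb P\Big(Z_i\le\frac i{9n}\Big)\le\binom ni\Big(\frac i{9n}\Big)^i\le e^{-i}.
$$
Summing over $i>\log d$ gives failure probability at most $C/d$. Also $\mathbb P(Z_n>n^{1/4})\le2ne^{-\sqrt n/2}\le C/d$.

**(G2).** For a constant $\lambda$ to be chosen, let
$$
\mathcal Q=\Big\{y\in\mathbb R^n:\ |y|=1,\ \sum_i|y_i|\omega_i\le\frac{\sqrt d}{8\lambda}\Big\}.
$$
The claim is immediate for unit vectors outside $\mathcal Q$, so assume $\mathcal Q\neq\emptyset$. For $y\in\mathcal Q$ and $g\sim N(0,I_n)$,
$$
\langle g,y\rangle\le\frac{\sqrt d}8+\Big(\sum_i(|g_i|-\lambda\omega_i)_+^2\Big)^{1/2}.
$$
The last sum has mean at most
$$
\sum_ie^{-\lambda^2\omega_i^2/2}\le d\int_0^\infty e^{-\lambda^2(1+x)^{1/3}/2}\,dx\le\frac d{64}
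$$
for $\lambda$ large. Thus $w(\mathcal Q)\le\sqrt d/4$.

Gordon's (1988) inequality states that $\mathbb E\min_{y\in\mathcal Q}|\mathbf Wy|\ge\mathbb E[\chi_m]-w(\mathcal Q)$ for an $m\times n$ standard Gaussian matrix $\mathbf W$ and a closed subset $\mathcal Q$ of the unit sphere. We apply it with $m=d-1$. The minimum is $1$-Lipschitz in $\mathbf W$, so for large $d$ it exceeds $\sqrt d/2$ with probability at least $1-e^{-c'd}$.

**(G3).** Apply Bernstein's inequality to $\langle W_i,W_j\rangle$ with $\tau=2\log(dij)$. The total failure probability is at most $C/d^2$. Outside the failure event, the left side of (G3) is at most $C\tau/\sqrt d$. It remains to note that $\tau\le C\sqrt{\omega_i\omega_j}\,\log d$.

**(G4).** Fix $J,a,B$, and condition on all the $Z_i$ and on $(W_i)_{i\notin J}$. The variables $\langle\beta^{J,a,B},W_i\rangle$, $i\in J$, are then independent centered Gaussians of variance at most $B^2$. A union bound over signs gives
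$$
\mathbb P\Big(\sum_{i\in J}|\langle\beta^{J,a,B},W_i\rangle|>B\sqrt{2k\tau}\Big)\le2^ke^{-\tau}.
$$
There are at most $M^k/k!$ ordered $k$-tuples of positive integers with sum at most $M$. So the number of eligible sets $J$ of size $k$ is at most
$$
\frac{(d^3/k)^k}{(k!)^2}\le(ed/k)^{3k}.
$$
There are $d^4$ pairs $(a,B)$. Take $\tau=10k\log(ed/k)$. Since $(ed/k)^k\ge\max\{d,2^k\}$ for $1\le k\le d$, the total failure probability is at most
$$
\sum_{k=1}^dd^4(ed/k)^{-6k}\le\frac1d .\qquad∎
$$
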